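\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,stmaryrd,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Kc{\mathcal K}
\def\d{\mathrm d}
\def\one{\mathbf 1}
\def\Cov{\operatorname{Cov}}

\title{Uniqueness and non-uniqueness in a mean-field game of market-making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baldacci, Bergault and Possamaï proved that their game between a market-maker and a mean-field of strategic market-takers has an equilibrium, and conjectured that it is unique. We show that the equilibria are in bijection with the zeros of a Lipschitz function of one real variable. The equilibrium is unique, on every horizon, under an explicit bound on the permanent impact which their numerical parameters satisfy. When the cap on the quotes is large enough, there are finitely many equilibria, and exactly one, whatever the impact, if the traders' signals are constant in time. The conjecture is nevertheless false in general. If the signals jump up and down with any common positive intensity, and the signal limit is at least $5$, the other parameters can be chosen so that there are at least three equilibria.
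\end{abstract}

\section{Introduction}

A market-maker earns the spread between her quotes, and in exchange carries the inventory that her clients leave her with. In the models descending from Ho and Stoll \cite{HS} and Avellaneda and Stoikov \cite{AS}, these clients are summarised by an intensity function. Baldacci, Bergault and Possamaï \cite{BBP} made them strategic. Each member of a continuum of market-takers manages an inventory in the light of a private signal, and their aggregate flow moves the price. A related linear--quadratic game between a broker and informed traders was later solved by Bergault and Sánchez-Betancourt \cite{BS}. The main result of \cite{BBP} is that the equilibrium system has a solution, which yields a Markovian equilibrium \cite[Theorem 4.3 and Corollary 4.5]{BBP}. Uniqueness is left open, and is conjectured on numerical grounds in \cite[Remark 4.6]{BBP}. We are not aware of any later work on this question.

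\medskip
Uniqueness in mean-field games is usually derived from the monotonicity condition of Lasry and Lions \cite{LL}. Criteria for finite state spaces are given by Gomes, Mohr and Souza \cite{GMS}, Carmona and Wang \cite{CW}, and Cecchin, Di Persio and Fraccarolo \cite{CDF}, and for interactions through the controls by Kobeissi \cite{K}. Permanent impact, however, rewards imitation, and violates this condition. In a linear--quadratic execution model, Cardaliaguet and Lehalle \cite[Propositions 3.1 and 4.1]{CL} solve the equation for the mean flow uniquely, for any impact if preferences are identical and for a small impact if they are not. When imitation pays, multiple equilibria are known to occur in other models, see Bardi and Fischer \cite{BF}, Cecchin, Dai Pra, Fischer and Pelino \cite{CDFP}, Hajek and Livesay \cite{HL}, and Bayraktar and Zhang \cite{BZ}.

\medskip
In this paper we settle the conjecture, under two conventions at the risk limits which are stated in Remark \ref{rem:conv}. We first show that all equilibria are Markovian, and that they correspond to the zeros of a scalar function. There are finitely many of them if the cap on the quotes exceeds an explicit level, above which it never constrains the market-takers. We then prove uniqueness in two regimes. The first is an explicit bound on the impact, which involves neither the horizon nor the signals, and which covers the numerical experiments of \cite{BBP}. The second allows any impact and any initial distribution, but requires a large cap and signals that are constant or sufficiently slow. Finally, we disprove the conjecture in general: for any common positive intensity of the upward and downward jumps of the signal, and any signal limit of at least $5$, we construct a symmetric market with at least three equilibria.

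\medskip
Several tools are borrowed. The basic identity is that of \cite{LL}, which we combine with Pinsker's inequality. Reductions to a scalar equation appear, for other games, in \cite{BZ}, in Graber and Mészáros \cite{GM}, and in Fu, Hager and Horst \cite{FHH}. For constant signals we use the linearising change of variable of Guéant, Lehalle and Fernandez-Tapia \cite{GLF} to prove a gross substitutes property. This property is a classical route to uniqueness in general equilibrium theory, see Arrow, Block and Hurwicz \cite{ABH}.

\medskip
Section \ref{sec:motiv} explains the approach informally, and Section \ref{sec:model} recalls the game. The results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:illus}. All proofs are in the appendices.

\medskip
\noindent{\bf Notations:} We write $\llbracket i,j\rrbracket:=[i,j]\cap\mathbb Z$, $x^\pm:=\max\{\pm x,0\}$ for $x\in\R$, and $\nabla^\pm f(q):=f(q\pm1)-f(q)$. The space of continuous functions on $[0,T]$ is $\mathcal C$, with the supremum norm $\|\cdot\|$. The mass function of the Dirac measure at $x$ is $\one_x$. Relative entropy is denoted by $\mathcal R(\cdot|\cdot)$.

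\section{Some motivation: where monotonicity fails}\label{sec:motiv}

This section is informal. If $m(t)$ is the average inventory of the market-takers and $\kappa$ is the permanent impact, the price has drift $\kappa\dot m$, and a trader holding $q$ earns $\kappa q\dot m$ per unit of time. For two flows with the same starting point, monotonicity would require the quantity
\[
\kappa\int_0^T(m-m')(\dot m-\dot m')\,\d t=\frac\kappa2\big(m(T)-m'(T)\big)^2
\]
to be non-positive. It has the wrong sign, but it depends only on the expected closing price.

\medskip
We therefore let the traders value their final inventory at an arbitrary fixed price, and call $y(t)$ the expected price at time $t$ minus this valuation. Given the initial gap $y(0)=h$, the modified game should have a unique equilibrium, and hence a well-defined final gap $y(T)=\Theta(h)$. The valuation is correct exactly when $\Theta(h)=0$.

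\section{The mean-field problem}\label{sec:model}

\subsection{Probabilistic framework}

We use the weak formulation of \cite[Section 3]{BBP}. The constants $T,\sigma,\kappa,A,k,\phi,A^m,k^m,\gamma$ are positive, and $\bar\lambda^\pm\ge0$. The risk limits $\tilde q$ and $Q$ and the signal limit $B$ are positive integers ($Q$ and $B$ are called $\tilde q^m$ and $\tilde b$ in \cite{BBP}). We set
\[
\theta:=\frac{\sigma}{k^m},\quad a:=\frac{A^m}{e},\quad g:=\gamma\sigma^2,\quad \Lambda^m(x):=A^me^{-x/\theta},\quad\Lambda(x):=Ae^{-kx/\sigma}.
\]
The representative market-taker has an inventory $q_t\in\llbracket-Q,Q\rrbracket$ and a signal $b_t\in\llbracket-B,B\rrbracket$, with joint initial law $P_0$. The signal is an autonomous Markov chain with generator
\[
\Kc f(b):=\sum_\pm\bar\lambda^\pm\one_{\{\pm b<B\}}\big(f(b\pm1)-f(b)\big).
\]
The market-maker has an inventory $q^0_t\in\llbracket-\tilde q,\tilde q\rrbracket$. The superscripts $+$ and $-$ refer to the bid and the ask.

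\medskip
The quotes $\delta^\pm$ of the market-maker and $\delta^{m,\pm}$ of the market-taker are bounded processes, predictable for the filtration generated by $(q^0,q,b)$, with absolute value at most $\delta_\infty\in(0,\infty]$. Let $\mathcal V_t$ be a deterministic flow of laws for $(\delta^{m,+}_t,\delta^{m,-}_t,q_t,b_t)$. It determines the average quotes and the drift of the price,
\[
\bar\delta^\pm(t):=\int x^\pm\,\d\mathcal V_t,\qquad
\mu(t):=\kappa\int\big(\one_{\{q<Q\}}\Lambda^m(x^+)-\one_{\{q>-Q\}}\Lambda^m(x^-)\big)\,\mathcal V_t(\d x^+,\d x^-,\d q,\d b).
\]
The controls act through an equivalent change of measure, under which $q^0$ and $q$ jump by $\pm1$ with respective intensities
\[
\lambda^{0,\pm}_t:=\one_{\{\pm q^0_{t-}<\tilde q\}}\Lambda\big(\bar\delta^\mp(t)+\delta^\pm_t\big),\qquad
\lambda^{m,\pm}_t:=\one_{\{\pm q_{t-}<Q\}}\Lambda^m(\delta^{m,\pm}_t).
\]

\subsection{Optimisation problems and equilibria}

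Given $\mathcal V$, the market-maker and the market-taker maximise respectively
\[
\E\int_0^T\Big(\sum_\pm\delta^\pm_t\lambda^{0,\pm}_t+\mu(t)q^0_t-\phi\sigma^2(q^0_t)^2\Big)\d t,\qquad
\E\int_0^T\Big(\sum_\pm\delta^{m,\pm}_t\lambda^{m,\pm}_t+\big(b_t+\mu(t)\big)q_t-gq_t^2\Big)\d t.
\]

\begin{definition}
An equilibrium is a triple $(\mathcal V,\delta,\delta^m)$ such that both controls are optimal given $\mathcal V$, and $\mathcal V_t$ is the law of $(\delta^{m,+}_t,\delta^{m,-}_t,q_t,b_t)$ for almost every $t$. Equilibria whose controls agree $\d t\otimes\d\P$-almost everywhere are identified.
\end{definition}

\begin{remark}\label{rem:conv}
This is {\rm\cite[Definition 3.2]{BBP}}, with two conventions. First, a quote on a side blocked by the risk limit is set to $0$. Such a quote has no effect on the agent who posts it, so uniqueness would otherwise fail for a trivial reason. Second, $\mu$ is $\kappa$ times the executed net flow, as in the price dynamics {\rm\cite[(2.3)]{BBP}}. The two indicators are interchanged in the function $\mathcal L$ of {\rm\cite[Section 3.3]{BBP}}, which we read as a misprint.
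\end{remark}

\section{A scalar version of the problem}\label{sec:main}

\subsection{The master equation}

Define $H(u):=\sup_{|x|\le\delta_\infty}\Lambda^m(x)(x+u)$, and define $H^0$ in the same way with $\Lambda$. The unique maximiser $\hat\delta(u)$ in $H(u)$ is the projection of $\theta-u$ on $[-\delta_\infty,\delta_\infty]$, and $H'(u)=\Lambda^m(\hat\delta(u))$. If $\delta_\infty=\infty$, then $H(u)=\theta ae^{u/\theta}$. The system called the master equation in \cite{BBP} is
\begin{equation}\label{master}
\left\{\begin{aligned}
-\partial_tW&=\mu q-\phi\sigma^2q^2+\sum_\pm\one_{\{\pm q<\tilde q\}}e^{-k\bar\delta^\mp/\sigma}H^0(\nabla^\pm W),&W(T)&=0,\\
-\partial_tW^m&=(b+\mu)q-gq^2+\Kc W^m+\sum_\pm\one_{\{\pm q<Q\}}H(\nabla^\pm W^m),&W^m(T)&=0,\\
\partial_tp&=\Kc^\top p+\sum_\pm\big((\ell^\pm p)(q\mp1)-(\ell^\pm p)(q)\big),&p(0)&=P_0,
\end{aligned}\right.
\end{equation}
where $p$ vanishes outside the state space and
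\[
\ell^\pm:=\one_{\{\pm q<Q\}}H'(\nabla^\pm W^m),\quad
\mu=\kappa\sum_{q,b}(\ell^+-\ell^-)p,\quad
\bar\delta^\pm=\sum_{q,b}\one_{\{\pm q<Q\}}\hat\delta(\nabla^\pm W^m)\,p.
\]
In \cite{BBP} the controls are capped, but the maximisers are written without the projection. Allowing $\delta_\infty=\infty$ covers both readings.

\subsection{The demand of the market-takers}

For $y\in\mathcal C$, let $V^y$ be the solution of
\begin{equation}\label{eqV}
-\partial_tV=bq-gq^2+\Kc V+\sum_\pm\one_{\{\pm q<Q\}}H\big(\nabla^\pm V\mp y(t)\big),\qquad V(T)=0.
\end{equation}
Let $\P^y$ be the law of the chain $(q,b)$ with initial law $P_0$ and trading rates $\ell^\pm:=\one_{\{\pm q<Q\}}H'(\nabla^\pm V^y\mp y)$. The average inventory and the net demand are
\[
m^y(t):=\E^y[q_t],\qquad F[y](t):=\dot m^y(t)=\E^y\big[(\ell^+-\ell^-)(t,q_t,b_t)\big].
\]
The modified game of Section \ref{sec:motiv} is the equation
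\begin{equation}\label{shoot}
\dot y=\kappa F[y]\ \text{ on }[0,T],\qquad y(0)=h.
\end{equation}
This is not an ordinary Cauchy problem, since $F[y](t)$ depends on the whole path $y$. We finally set
\[
\delta_\star:=\theta+4\kappa Q+(B+2gQ+\theta a)T.
\]

\subsection{Main results}

Our first result describes all the equilibria. It is proved in Appendix \ref{appA}.

\begin{theorem}\label{th:struct}
Let $\delta_\infty\in(0,\infty]$.
\begin{itemize}
\item[$(i)$] For each $h\in\R$, equation \eqref{shoot} has a unique solution $y^h$. The function $\Theta(h):=y^h(T)$ is $1$-Lipschitz, and $|\Theta(h)-h|\le2\kappa Q$. From any starting point, the sequence $h_{n+1}:=h_n-\Theta(h_n)$ converges monotonically to a zero of $\Theta$.
\item[$(ii)$] The equilibria, the classical solutions of \eqref{master}, and the zeros of $\Theta$ are in one-to-one correspondence, through $h=-\int_0^T\mu(t)\d t$. In particular an equilibrium exists, and every equilibrium is Markovian and is determined by its expected closing price.
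\item[$(iii)$] For $\delta_\infty\in[\delta_\star,\infty]$, the cap does not constrain the market-takers in any equilibrium, and the set of zeros of $\Theta$ is finite and independent of $\delta_\infty$.
\end{itemize}
\end{theorem}

The next theorem, proved in Appendix \ref{appB}, gives two regimes in which the conjecture holds.

\begin{theorem}\label{th:uniq}
The game has exactly one equilibrium, and \eqref{master} has exactly one solution, in each of the following cases:
\begin{itemize}
\item[$(i)$] $\kappa k^mQ^2\le2\sigma$;
\item[$(ii)$] $\delta_\infty\ge\delta_\star$ and $\max\{\bar\lambda^+,\bar\lambda^-\}\le\lambda_0$, where $\lambda_0>0$ depends on $P_0$ and on the other parameters.
\end{itemize}
In particular, if $\delta_\infty\ge\delta_\star$ and $\bar\lambda^\pm=0$, uniqueness holds for all $\kappa$, $T$ and $P_0$.
\end{theorem}

Uniqueness does not hold without restriction, as we prove in Appendix \ref{appC}.

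\begin{theorem}\label{th:non}
Fix $\bar\lambda^+=\bar\lambda^->0$, $B\ge5$, $\sigma$, and the parameters of the market-maker. There exist positive $T,A^m,k^m,\gamma,\kappa$, a risk limit $Q$, and a law $P_0$ invariant under $(q,b)\mapsto(-q,-b)$, such that the game has at least three equilibria for every $\delta_\infty\in[\delta_\star,\infty]$. In one of them $\mu=0$, and in two others $\int_0^T\mu(t)\d t$ takes opposite non-zero values. Moreover, $\bar\lambda^\pm T$ can be made arbitrarily small.
\end{theorem}

The last two theorems together give a dichotomy.

\begin{corollary}
Fix $B\ge5$ and $\bar\lambda^+=\bar\lambda^-=\bar\lambda\ge0$. The equilibrium is unique for every $P_0$ and all values of the other parameters with $\delta_\infty\ge\delta_\star$ if and only if $\bar\lambda=0$.
\end{corollary}

\section{Illustrations}\label{sec:illus}

\subsection{The numerical experiments of Baldacci, Bergault and Possamaï}

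The values in \cite[Table 1]{BBP} are $\sigma=8$, $\kappa=5\cdot10^{-5}$, $k^m=19$ and $Q=120$. They give $\kappa k^mQ^2/\sigma=1.71<2$. The trades there have size $10$. Counting inventories in lots replaces $Q$ by $12$ and multiplies $\kappa$ by at most $10$, which lowers the ratio. Theorem \ref{th:uniq}$(i)$ therefore gives uniqueness in both experiments of \cite[Section 5]{BBP}, including the one with a more volatile signal.

\subsection{A market with three equilibria}

We describe informally the market behind Theorem \ref{th:non}. It contains four groups of traders, together with their mirror images, and the aim is that a price starting above the closing valuation should end below it.

\medskip
Two groups start far from the risk limits, with signals $0$ and $5$. They push $y$ towards $0$, the first at all times and the second only at the beginning. A third group, with signal $4$, has one unit left to buy. It postpones its purchase when the opening price is high, so that $y$ falls and then rebounds. A small fourth group, with signal $1$, also has one unit left to buy. Because of the rebound, it buys earlier on average. Fewer of its members therefore see their signal drop to $0$ before they have bought. More of them are left at the risk limit with no reason to stay there, and their late sales make $y(T)$ negative.

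\section{Conclusion}

The equilibria of the game of \cite{BBP} are indexed by the expected closing price. This price is uniquely determined if the impact is moderate, or if the signals are constant and the cap is large, but not in general. The counterexample is asymptotic, and its parameters are far from realistic. We do not know whether the constant $2$ in Theorem \ref{th:uniq}$(i)$ or the condition $B\ge5$ in Theorem \ref{th:non} is optimal, nor whether Theorem \ref{th:uniq}$(ii)$ survives a binding cap.

\appendix

\section{Proof of Theorem \ref{th:struct}}\label{appA}

In the appendices we also allow $g=0$. A finite system $-\dot u=f(t,u)$ is \emph{cooperative} if $f$ is continuous, locally Lipschitz in $u$, and $f_i$ is non-decreasing in $u_j$ for $j\ne i$. By the classical comparison principle, a subsolution and a supersolution which are ordered at time $T$ are then ordered at all earlier times. The proof has five steps.

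\medskip
\textit{Step 1: monotonicity of the demand}\medskip

Equation \eqref{eqV} is cooperative, and $\pm C(T-t)$ are a supersolution and a subsolution for a constant $C$ depending on $\|y\|$. Hence $V^y$ exists and is unique, and $F:\mathcal C\to\mathcal C$ is continuous and bounded on bounded sets. We claim that
\begin{equation}\label{mono}
-\int_0^T(y-\tilde y)\big(F[y]-F[\tilde y]\big)\d t\ \ge\ \frac{\theta}{Q^2}\|m^y-m^{\tilde y}\|^2,
\end{equation}
with strict inequality unless $m^y=m^{\tilde y}$.

Let $\mathsf B(\tilde u,u):=H(\tilde u)-H(u)-H'(u)(\tilde u-u)$, $u_\pm:=\nabla^\pm V^y\mp y$ and $\tilde u_\pm:=\nabla^\pm V^{\tilde y}\mp\tilde y$. By \eqref{eqV} and Kolmogorov's equation,
\[
\frac{\d}{\d t}\E^y\big[(V^y-V^{\tilde y})(t,q_t,b_t)\big]=\E^y\Big[\sum_\pm\one_{\{\pm q_t<Q\}}\mathsf B(\tilde u_\pm,u_\pm)\Big]+(y-\tilde y)F[y].
\]
The function $\theta\log H'$ is non-decreasing and $1$-Lipschitz. With $l:=H'(u)$ and $\tilde l:=H'(\tilde u)$, it follows that
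\[
\mathsf B(\tilde u,u)=\int_u^{\tilde u}\big(H'(v)-l\big)\d v\ \ge\ \theta\int_u^{\tilde u}\big(H'(v)-l\big)\,\d\log H'(v)=\theta\Big(l\log\frac l{\tilde l}-l+\tilde l\Big).
\]
By Girsanov's formula, the time integral of the expectation involving $\mathsf B$ is therefore at least $\theta\mathcal R(\P^y|\P^{\tilde y})$. Integrate the identity over $[0,T]$, and add the one obtained by exchanging $y$ and $\tilde y$. The boundary terms cancel, so the left-hand side of \eqref{mono} is at least $\theta\mathcal R(\P^y|\P^{\tilde y})+\theta\mathcal R(\P^{\tilde y}|\P^y)$. Pinsker's inequality states that $\mathcal R(\P|\P')\ge\frac12\|\P-\P'\|_1^2$, strictly if $\P\ne\P'$. Since $\|m^y-m^{\tilde y}\|\le Q\|\P^y-\P^{\tilde y}\|_1$, the claim follows.

\medskip
\textit{Step 2: the function $\Theta$}\medskip

The continuous map $y\mapsto h+\kappa(m^y-m^y(0))$ sends the ball $\{\|y-h\|\le2\kappa Q\}$ into an equi-Lipschitz subset of itself. By Schauder's theorem, \eqref{shoot} has a solution. Every solution lies in this ball.

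Let $y$ and $\tilde y$ solve \eqref{shoot} with initial values $h$ and $\tilde h$. Multiplying \eqref{mono} by $2\kappa$ gives
\begin{equation}\label{energy}
(h-\tilde h)^2-\big(y(T)-\tilde y(T)\big)^2\ \ge\ \frac{2\kappa\theta}{Q^2}\|m^y-m^{\tilde y}\|^2,
\end{equation}
strictly unless $m^y=m^{\tilde y}$. If $h=\tilde h$, then $m^y=m^{\tilde y}$, and so $y=\tilde y$. In general, \eqref{energy} shows that $\Theta$ is $1$-Lipschitz. The map $h\mapsto h-\Theta(h)$ is thus continuous, bounded and non-decreasing, and its iterates converge monotonically to a fixed point. This proves $(i)$.

\medskip
\textit{Step 3: equilibria}\medskip

Take an equilibrium, and set $y(t):=-\int_t^T\mu(s)\d s$ and $W^m:=V^y-qy$. Then $W^m$ is Lipschitz in time, and solves the second equation in \eqref{master} almost everywhere. By Itô's formula, the criterion of the market-taker for any admissible control is
\[
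\E\big[W^m(0,q_0,b_0)\big]-\E\int_0^T\sum_\pm\one_{\{\pm q_{t-}<Q\}}\Big(H(\nabla^\pm W^m)-\Lambda^m(\delta^{m,\pm}_t)\big(\delta^{m,\pm}_t+\nabla^\pm W^m\big)\Big)\d t.
\]
A control is therefore optimal if and only if it equals the bounded feedback $\hat\delta(\nabla^\pm W^m)$ almost everywhere on the unblocked sides. Hence $(q,b)$ has law $\P^y$, and consistency gives $\mu=\kappa F[y]$ almost everywhere. This means that $y=y^h$ and $\Theta(h)=0$, where $h:=y(0)$.

The flow $\mathcal V$ and continuous versions of $\mu$ and $\bar\delta^\pm$ are now determined by $h$. The first equation in \eqref{master} is cooperative, and has a unique global solution by the argument of Step 1. The same verification shows that the market-maker has a unique optimal control, which is Markovian.

Conversely, if $\Theta(h)=0$, these formulas produce from $y^h$ a solution of \eqref{master} and an equilibrium. Finally, for any solution of \eqref{master}, the function $W^m+qy$ with $y(t):=-\int_t^T\mu(s)\d s$ solves \eqref{eqV}, so the solution arises from the zero $y(0)$. This proves $(ii)$.

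\medskip
\textit{Step 4: concavity, and a bound on the quotes}\medskip

Let $\delta_\infty=\infty$, so that $H=\theta H'$. Set $U:=\nabla^+V^y$, $X_q:=\theta(\ell^+(q-1)-\ell^+(q))$ and $Y_q:=\theta(\ell^-(q+1)-\ell^-(q))$. Then $U$ solves the cooperative system
\begin{equation}\label{eqU}
-\partial_tU(q)=b-g(2q+1)+\Kc U(q)-X_{q+1}+Y_q,\qquad q\in\llbracket-Q,Q-1\rrbracket.
\end{equation}
For $|q|<Q$, the difference $D_q:=U(q-1)-U(q)$ satisfies
\[
-\partial_tD_q=2g+\Kc D_q-X_q-Y_q+X_{q+1}+Y_{q-1}.
\]
For $|q|<Q$, both $X_q$ and $Y_q$ are products of $D_q$ and a positive continuous function, while $X_Q$ and $Y_{-Q}$ are positive. So $D$ solves a linear cooperative system with a non-negative source, and $D\ge0$. Thus \emph{$V^y$ is concave in $q$, and this remains true for any concave terminal condition.}

Let $C_0:=B+2gQ+\theta a$. At a function $U$ which is constant in $(q,b)$ and at least $\|y\|$, we have $X\ge0$ and $Y\le\theta a$. Hence $\|y\|+C_0(T-t)$ is a supersolution of \eqref{eqU}, and likewise its opposite is a subsolution. If $\|y\|\le2\kappa Q$, the unconstrained quotes $\theta\mp(U-y)$ are therefore bounded by $\delta_\star$. It follows that $V^y$ and $F[y]$ do not depend on $\delta_\infty\in[\delta_\star,\infty]$ for such $y$. Every solution of \eqref{shoot} with $y(T)=0$ satisfies $\|y\|\le2\kappa Q$. This proves $(iii)$, except for finiteness.

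\medskip
\textit{Step 5: analyticity}\medskip

Let $\delta_\infty=\infty$. We use the analytic implicit function theorem in Banach spaces \cite[Section 15]{D}. The right-hand sides of \eqref{eqV} and of Kolmogorov's equation are real-analytic in the unknowns and in $(y(t),g,\bar\lambda^\pm)$. Their linearisations are linear differential equations, which are uniquely solvable. Hence $F$ is real-analytic in $(y,g,\bar\lambda^\pm)$.

The derivative of $y\mapsto y-h-\kappa\int_0^\cdot F[y]$ is the identity minus a compact operator. If $\zeta$ is in its kernel, then $\zeta(0)=0$ and $\dot\zeta=\kappa F'[y]\zeta$. Apply \eqref{mono} to $y$ and $y+s\zeta$, divide by $s^2$, and let $s\to0$. This gives
\[
-\frac{\zeta(T)^2}{2\kappa}\ \ge\ \frac{\theta}{\kappa^2Q^2}\|\zeta\|^2,
\]
so $\zeta=0$. By the Fredholm alternative the derivative is invertible. Therefore \emph{$y^h\in\mathcal C$ depends analytically on $(h,g,\bar\lambda^\pm)$.} The zeros of the analytic function $\Theta$ lie in $[-2\kappa Q,2\kappa Q]$, so there are finitely many. \qed

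\section{Proof of Theorem \ref{th:uniq}}\label{appB}

\textit{Step 1: moderate impact}\medskip

Let $h\ne\tilde h$ be two zeros of $\Theta$, with paths $y$ and $\tilde y$. Then $\kappa|m^y(T)-m^{\tilde y}(T)|=|h-\tilde h|$. The strict form of \eqref{energy} gives $1>2\theta/(\kappa Q^2)$. This proves $(i)$.

\medskip
\textit{Step 2: gross substitutes}\medskip

For $(ii)$ we may take $\delta_\infty=\infty$, by Theorem \ref{th:struct}$(iii)$. Assume first that $\bar\lambda^\pm=0$. We claim that, for each $y\in\mathcal C$, there are continuous functions $D$ and $N$ such that
\begin{equation}\label{gs}
\theta\big(F'[y]\zeta\big)(t)=-D(t)\zeta(t)+\int_0^TN(t,s)\zeta(s)\d s,\qquad N\ge0,\qquad\int_0^TN(t,s)\d s\le D(t).
\end{equation}
Since $F$ is linear in $P_0$, we may assume that $(q_0,b_0)$ is deterministic. Extend functions of $q$ by zero, and define the matrices
\begin{align*}
M_tf(q)&:=\theta^{-1}(b_0q-gq^2)f(q)+ae^{-y(t)/\theta}f(q+1)+ae^{y(t)/\theta}f(q-1),\\
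J_tf(q)&:=ae^{-y(t)/\theta}f(q+1)-ae^{y(t)/\theta}f(q-1).
\end{align*}
Let $\Pi(s,t)$ solve $\partial_t\Pi(s,t)=\Pi(s,t)M_t$ with $\Pi(s,s)$ the identity. As in \cite{GLF}, the function $\psi_t:=e^{V^y(t)/\theta}$ equals $\Pi(t,T)1$. Put $\varphi_t:=\Pi(0,t)^\top\one_{q_0}$ and $Z:=\varphi_t^\top\psi_t$, which does not depend on $t$. The optimal chain has transition probabilities $\Pi(s,t)_{ij}\psi_t(j)/\psi_s(i)$. Hence, for $s\le t$,
\begin{equation}\label{gibbs}
\P^y[q_s=i,\,q_t=j]=Z^{-1}\varphi_s(i)\Pi(s,t)_{ij}\psi_t(j),\qquad F[y](t)=Z^{-1}\varphi_t^\top J_t\psi_t.
\end{equation}
The derivative of $M_t$ in $y(t)$ is $-J_t/\theta$. Duhamel's formula gives the equality in \eqref{gs}, with $D:=\E^y[\ell^++\ell^-]$ and $N$ symmetric, where
\[
N(s,t):=F[y](s)F[y](t)-Z^{-1}\varphi_s^\top J_s\Pi(s,t)J_t\psi_t,\qquad s\le t.
\]
For $s>0$ we have $\varphi_s>0$. Set $v_t:=J_t\psi_t/\psi_t$ and $\check v_s:=J_s^\top\varphi_s/\varphi_s$. By \eqref{gibbs},
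\[
N(s,t)=-\Cov^y\big(\check v_s(q_s),v_t(q_t)\big),\qquad0<s\le t.
\]
By Step 4 of Appendix \ref{appA}, $\psi_t$ is log-concave, so $v_t$ is non-increasing. Transposing $M_t$ amounts to changing the sign of $y$. After time reversal, the same step therefore shows that $\Pi(0,s)^\top$ preserves positive log-concave vectors. Apply this to $e^{-j(q-q_0)^2}$ and let $j\to\infty$. We find that $\varphi_s$ is log-concave, so $\check v_s$ is non-decreasing.

Two copies of a birth--death chain can be coupled so that they never cross. Hence $\E^y[v_t(q_t)|q_s=i]$ is non-increasing in $i$, and Chebyshev's covariance inequality gives $N\ge0$.

Adding a constant $c$ to $y$ conjugates $M_t$ and $J_t$ by the diagonal matrix with entries $e^{-cq/\theta}$. Therefore, for $t>0$,
\[
F[y+c](t)=\frac{\E^y[\check v_t(q_t)e^{-cq_T/\theta}]}{\E^y[e^{-cq_T/\theta}]},\qquad\text{so}\qquad\theta\big(F'[y]1\big)(t)=-\Cov^y\big(\check v_t(q_t),q_T\big)\le0
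\]
by the same argument. This is the last inequality in \eqref{gs}.

\medskip
\textit{Step 3: a maximum principle}\medskip

The function $\zeta:=\partial_hy^h$ satisfies $\dot\zeta=\kappa F'[y^h]\zeta$ and $\zeta(0)=1$. With $\Psi(t):=\frac\kappa\theta\int_0^tD(s)\d s$, this reads
\[
\zeta=e^{-\Psi}+\mathcal M\zeta,\qquad\mathcal M\zeta(t):=\frac\kappa\theta\int_0^te^{\Psi(r)-\Psi(t)}\int_0^TN(r,s)\zeta(s)\,\d s\,\d r.
\]
By \eqref{gs}, $\mathcal M$ is a positive operator on $\mathcal C$ of norm at most $1-e^{-\Psi(T)}<1$. The Neumann series gives $\zeta\ge e^{-\Psi}$, so $\Theta'>0$ on $\R$.

Since $\Theta'$ is jointly continuous in $(h,\bar\lambda^\pm)$, it remains positive on $[-2\kappa Q,2\kappa Q]$ for small $\bar\lambda^\pm$. This interval contains all the zeros of $\Theta$, which proves $(ii)$. \qed

\section{Proof of Theorem \ref{th:non}}\label{appC}

We construct a symmetric market in which $\Theta(1)<0$. Until the last of the eight steps, $\theta=1$, $g=0$, $\delta_\infty=\infty$ and $\bar\lambda^\pm=\lambda$. We let $a\to0$, and set
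\[
L:=a^{-1/8},\qquad\tau:=a^{-1/3},\qquad T:=a^{-9/4},\qquad\lambda:=e^{-T}/T.
\]
Write $F_x$ for the demand when $P_0=\one_x$. By symmetry, $F_{-x}[y]=-F_x[-y]$. We define $\kappa$ and $P_0$ by $\kappa P_0:=\sum_xc_x(\one_x+\one_{-x})$, with the four weights
\[
c_{(0,0)}:=\frac1{2a},\qquad c_{(0,5)}:=\frac{\varepsilon we^{-5T}}{2a},\qquad c_{(Q-1,4)}:=\frac w8,\qquad c_{(Q-1,1)}:=a^2.
\]
Then
\begin{equation}\label{sum}
\kappa F[y]=\sum_xc_x\big(F_x[y]-F_x[-y]\big).
\end{equation}
The constants $\varepsilon$ and $w$ are fixed in Step 1. The limit $Q$ is taken large, depending on $a$, in Steps 3 and 6.

From Step 2 on, price paths satisfy $\|y\|\le2$ and are extended by $0$ after $T$, and $\eta(t):=\sup_{s\ge t}|y(s)|$. The positive constants $c,C$ and the symbols $O,o$ may depend on $B,\varepsilon,w$. They are uniform in all other quantities, including $Q$, $t$ and $y$. A quantity is \emph{negligible} if it is $O(a^j)$ for every $j$.

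\medskip
\textit{Step 1: a limiting equation}\medskip

For a bounded measurable $y$ on $[0,\infty)$ and $b\ge1$, let
\[
Z_b(y):=\int_0^\infty e^{-bs-y(s)}\d s,\quad f^y_b(t):=\frac{e^{-bt-y(t)}}{Z_b(y)},\quad\bar f^y_b(t):=\int_t^\infty f^y_b,\quad I(y):=\int_0^\infty t\big(f_1^y-f_1^{-y}\big)(t)\,\d t.
\]
We have
\begin{equation}\label{sinh}
f_b^y(t)-f_b^{-y}(t)=\frac{2e^{-bt}}{Z_b(y)Z_b(-y)}\int_0^\infty e^{-bs}\sinh\big(y(s)-y(t)\big)\d s.
\end{equation}
\emph{We claim that there are $\varepsilon,w>0$ such that $I(y)<0$ for every solution $y:[0,\infty)\to[0,1]$ of}
\begin{equation}\label{limit}
\dot y=-(2+\varepsilon we^{-5t})\sinh y+\frac w8\big(f_4^y-f_4^{-y}\big),\qquad y(0)=1.
\end{equation}
Fix $\varepsilon$, and take any sequence of such solutions with $w\to\infty$. In this step, constants do not depend on $w$. The last term in \eqref{limit} has integral zero, so
\begin{equation}\label{mass}
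\varepsilon w\int_0^\infty e^{-5t}\sinh y\,\d t\le1.
\end{equation}
In particular $y\to0$ in $L^1_{\rm loc}$. By \eqref{sinh}, the last term in \eqref{limit} equals $\chi we^{-4t}(\bar s\cosh y-\sinh y)$, where
\[
\bar s:=\frac{\int_0^\infty e^{-4s}\sinh y\,\d s}{\int_0^\infty e^{-4s}\cosh y\,\d s},\qquad\chi:=\frac{\int_0^\infty e^{-4s}\cosh y\,\d s}{4Z_4(y)Z_4(-y)}\longrightarrow1.
\]
On $[0,2]$ we have $\dot y\ge-Cwy+cw\bar s$. So $y\ge c\bar s$ on $[1,2]$, and \eqref{mass} gives $w\bar s\le C$. On $[0,1]$ we then have $\dot y\le-cwy+C$, whence $y\le e^{-cwt}+C/w$. Since $\dot y<0$ whenever $\tanh y>\bar s$, we also get $y\le C/w$ on $[1,\infty)$.

The measures $w\sinh y\,\d t$ thus have bounded mass on $[0,1]$ and bounded density on $[1,\infty)$. Along a subsequence they converge vaguely on $[0,\infty)$ to a measure $\nu$, and $w\bar s\to\varrho:=4\int e^{-4t}\d\nu$. Test \eqref{limit} against smooth functions with compact support in $[0,\infty)$. With $\mathrm D_0$ the Dirac measure at $0$, we obtain
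\[
\nu=\frac{\mathrm D_0}{1+\varepsilon}+\frac{\varrho\,\d t}{1+\varepsilon e^{-t}}.
\]
The definition of $\varrho$ then gives $\varepsilon\varrho\int_0^\infty e^{-5t}(1+\varepsilon e^{-t})^{-1}\d t=(1+\varepsilon)^{-1}$. Using \eqref{sinh} and $\int_0^\infty(1-t)e^{-t}\d t=0$, we find
\[
wI(y)\longrightarrow2\int(1-t)e^{-t}\d\nu=\frac2{1+\varepsilon}\left(1-\frac{\int_0^\infty(1-t)e^{-2t}(1+\varepsilon e^{-t})^{-1}\d t}{\int_0^\infty e^{-5t}(1+\varepsilon e^{-t})^{-1}\d t}\right).
\]
As $\varepsilon\to0$, the bracket tends to $1-5/4<0$. We fix $\varepsilon$ so that it is negative. The sequence of solutions was arbitrary, so the claim holds for $w$ large enough.

\medskip
\textit{Step 2: the optimal trading rates}\medskip

We use the distance to the upper limit, $n:=Q-q\in\llbracket0,2Q\rrbracket$, and write $u(n):=U(Q-n)$ for $n\ge1$. Purchases decrease $n$ at rate $\beta$ and sales increase it at rate $\alpha$, where
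\[
\beta(n)=ae^{u(n)-y},\qquad\alpha(n-1)=a^2/\beta(n),\qquad\beta(0)=\alpha(2Q)=0.
\]
By concavity, $\beta$ is non-decreasing and $\alpha$ is non-increasing in $n$. Equation \eqref{eqU} becomes
\begin{equation}\label{equ}
-\partial_tu(n)=b+\Kc u(n)-\big(\beta(n)-\beta(n-1)\big)+\big(\alpha(n-1)-\alpha(n)\big).
\end{equation}
Superscripts $y$ and $0$ indicate the price path, and $u^\circ$ is the solution for $y=0$ and $\lambda=0$. In that last case, substitution shows that $\log((B+1)n/a)$ is a supersolution when $a\le1$. The function $-b^-(T-t)-\log(1+1/n)$ is a subsolution, because at this function the right-hand side of \eqref{equ} is at least
\[
b+\frac{2a\sinh(b^-(T-t))}{n(n+1)}\ \ge\ -b^-.
\]
So $u^\circ\ge-b^-(T-t)-\log2$, and by symmetry $u^\circ\le b^+(T-t)+\log2$. In particular $|\Kc u^\circ|\le C\lambda T$.

At a function which is non-decreasing in $n$, adding a positive constant to $u-y$ does not increase the right-hand side of \eqref{equ}. We can thus compare $u^0$ with $u^\circ\pm C\lambda T(T-t)$, and $u^y$ with $u^0\pm\eta(t)$ on $[t,T]$. This gives
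\begin{equation}\label{stab}
|u^0-u^\circ|\le C\lambda T^2,\qquad|u^y-u^0|(t)\le\eta(t).
\end{equation}
Consequently, for all price paths under consideration,
\begin{equation}\label{rates}
\alpha\le Cae^{b^-(T-t)},\qquad\beta\le C\min\big\{n,\,ae^{b^+(T-t)}\big\},\qquad|\Kc u|\le C\lambda T.
\end{equation}
Let $b\ge1$. By \eqref{equ} and \eqref{rates}, $z:=e^{-u(1)}$ satisfies $\dot z=(b+O(a))z-ae^{-y}$, with $z(T)=1$. Solving this equation gives
\begin{equation}\label{beta1}
\beta^y(t,1,b)=\big(1+O(a)\big)f^y_b(t)/\bar f^y_b(t)\ \ge\ c,\qquad t\le T-L.
\end{equation}
For $y=0$ and $b=1$, the function $z:=e^{-u(2)}\le C$ then satisfies $\dot z=(2+O(a))z-a$ on $[0,T-L]$. Hence
\begin{equation}\label{beta2}
\beta^0(t,1,1)=1+O(a),\qquad\beta^0(t,2,1)=2+O(a),\qquad t\le T-2L.
\end{equation}

\medskip
\textit{Step 3: the two groups starting from $q=0$}\medskip

The function $\bar U(t,b):=\E[\int_t^Tb_s\d s\,|\,b_t=b]=b(T-t)+O(\lambda T^2)$ solves \eqref{eqU}, except at $q=-Q$ and $q=Q-1$. Fix $a$. By \eqref{rates}, $U-\bar U$ solves a linear system with nearest-neighbour coupling in $q$, with a source at these two points, and with all coefficients bounded independently of $Q$. Grönwall's lemma gives $|U-\bar U|\le C_ae^{|q|-Q}$. The number of trades is also tight, uniformly in $Q$. So for $x=(0,b_0)$, uniformly in $t$ and $y$,
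\[
F_x[y](t)-F_x[-y](t)\longrightarrow-4a\,\E\big[\cosh\bar U(t,b_t)\big]\sinh y(t)\qquad\text{as }Q\to\infty.
\]
The number $j_t$ of jumps of the signal on $[0,t]$ is dominated by a Poisson variable of mean $2\lambda t$. Thus $\P[j_t=0]\ge1-2\lambda T$ and $\E[e^{j_t(T-t)}]\le\exp(2\lambda te^{T-t})\le e^{2/T}$. It follows that $\E[\cosh\bar U(t,b_t)]=(1+O(a))\cosh(b_0(T-t))$.

We split the contribution to \eqref{sum} of the two other groups as $R_0+R_1+R_2$, according to whether $j_t=0$, $j_t=1$ or $j_t\ge2$. For $Q$ large enough, we have shown that
\begin{equation}\label{decomp}
\kappa F[y]=-\big(1+O(a)\big)(2+\varepsilon we^{-5t})\sinh y+R_0+R_1+R_2+O(\lambda^2).
\end{equation}

\medskip
\textit{Step 4: the two groups starting from $n=1$}\medskip

We condition on the path of the signal. Then $n_t$ is a birth--death chain with rates $\alpha$ and $\beta$. Let $p^y_t$ be its conditional law, and let $\mathsf F^y(t):=\sum_np^y_t(n)(\beta^y-\alpha^y)(n)$ be its conditional demand.

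If $j_t=j\ge1$, the signal has remained at least $1-j$. By \eqref{rates}, the conditional mean of $n_t$ and $|\mathsf F^y(t)|$ are at most $CTe^{(j-1)T}$. Since $\P[j_t\ge j]\le(2\lambda T)^j/j!$ and $\lambda Te^T=1$, we get the first bound in
\begin{equation}\label{crude}
|R_1|+|R_2|\le C\lambda T^2\ \text{ on }[0,T],\qquad|R_2|\le C(\lambda T)^2e^{BL}\ \text{ on }[T-L,T].
\end{equation}
The second follows directly from \eqref{rates}.

In the rest of this step we consider times up to which the signal has remained at least $1$. Then $\alpha\le Ca$, and so $\beta(n)\ge ca$ for $n\ge1$. Before $T-L$ we also have $\beta(n)\ge c$ for $n\ge1$, by \eqref{beta1}. Applying the generator to $2^n-1$ gives
\begin{equation}\label{moment}
\sum_n(2^n-1)p^y_t(n)\le Cd(t),\qquad d(t):=e^{-ct}+aL.
\end{equation}
If the signal equals $b$ on $[0,t)$ and $t\le\tau$, then \eqref{beta1} also shows that the conditional probability of no trade on $[0,t]$ is
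\begin{equation}\label{notrade}
\bar f^y_b(t)+O\big(a(1+t)\big).
\end{equation}

We now estimate the speed at which the chain forgets past prices. Let $G(n):=\sum_{i\ge n}(p^y_t-p^0_t)(i)$, so that $G(0)=G(2Q+1)=0$. For $1\le n\le2Q$,
\[
\dot G(n)=\alpha^0(n-1)\big(G(n-1)-G(n)\big)+\beta^0(n)\big(G(n+1)-G(n)\big)+\mathsf s(n),
\]
where $\mathsf s(n):=(\alpha^y-\alpha^0)(n-1)\,p^y_t(n-1)-(\beta^y-\beta^0)(n)\,p^y_t(n)$. Define
\[
\Gamma(t):=\sum_{n\ge1}(9/8)^n\beta^0(n)|G(n)|.
\]
By \eqref{stab}, \eqref{rates} and \eqref{moment}, we have $\Gamma\le C$ and $\sum_n(9/8)^n\beta^0(n)|\mathsf s(n)|\le C\eta d$. The increment of $\beta^0-\alpha^0$ between $n-1$ and $n$ lies in $[0,C\beta^0(n)]$. Summation by parts therefore gives
\begin{equation}\label{flow}
|\mathsf F^y-\mathsf F^0|\le C(\eta d+\Gamma),\qquad\text{and also}\qquad\|p^y_t-p^0_t\|_1\le C\Gamma(t)/a.
\end{equation}
Consider an interval on which the signal equals $b$, and drop the superscript $0$. Since $\beta(n+1)\alpha(n)=\beta(n)\alpha(n-1)$ for $n<2Q$, and $\beta(n-1)\le\beta(n)$, the coefficient of $(9/8)^n\beta(n)|G(n)|$ in the upper bound for $\dot\Gamma$ is at most
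\[
\partial_tu(n)-\beta(n)+\tfrac18\alpha(n-1)+\tfrac89\beta(n-1)=-b-\Kc u(n)-\tfrac19\beta(n-1)-\tfrac78\alpha(n-1)+\alpha(n),
\]
where we used \eqref{equ}. This is always at most $-b+Ca$. If $b=1$ and $t\le T-2L$, then by \eqref{beta2} it is at most $-1-c$ for $n\ge2$, and equals $-1-\frac38a^2+O(a^3)$ for $n=1$. Set $\rho_1:=1+a^2/4$, and $\rho_b:=3/2$ for $b\ge2$. The last $2L$ units of time cost only a factor $e^{CaL}\le C$. Hence, if the signal equals $b$ on $[t_0,t]$,
\begin{equation}\label{forget}
\Gamma(t)\le Ce^{-\rho_b(t-t_0)}+C\int_{t_0}^te^{-\rho_b(t-s)}\eta(s)d(s)\,\d s.
\end{equation}
The fact that $\rho_1>1$ will let an event of probability of order $\lambda$ decide the sign of $y(T)$.

\medskip
\textit{Step 5: the price at the beginning of the period}\medskip

For a signal constantly equal to $b\ge1$, we have $\mathsf F^y=f^y_b+o(1)$ on $[0,T]$. For $t\le L$, this follows from \eqref{beta1} and \eqref{notrade}, because the expected number of sales is $O(aL)$ and $\beta\le Cn$. For $t\ge L$, both sides are $o(1)$, by \eqref{moment}. With \eqref{decomp} and \eqref{crude}, every solution of \eqref{shoot} with $\|y\|\le2$ therefore satisfies
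\[
\dot y=-(2+\varepsilon we^{-5t})\sinh y+\frac w8\big(f^y_4-f^{-y}_4\big)+o(1)\qquad\text{on }[0,T].
\]
If $y$ attains a positive maximum at some $t>0$, then $\dot y(t)\ge0$, while the middle term is non-positive by \eqref{sinh}. So this maximum is $o(1)$. The same argument applies to a negative minimum. For $h\in[0,1]$ and small $a$, the bound $\|y^h\|\le2$ thus implies $-o(1)\le y^h\le1$. The path $y^h$ vanishes for $h=0$, by symmetry, and is continuous in $h$. So these bounds hold for all $h\in[0,1]$.

From now on $y$ is the solution with $h=1$. These paths are equi-Lipschitz. As $a\to0$, each of their locally uniform limit points solves \eqref{limit} and takes values in $[0,1]$. Step 1 gives
\begin{equation}\label{negI}
\limsup_{a\to0}I(y)<0.
\end{equation}

\medskip
\textit{Step 6: a trader whose signal has dropped to zero}\medskip

Consider the chain whose rates are given by $u^\circ$, with $b=0$ and price path $0$. Let $\mathsf f_t(n)$ be its expected demand at time $t$, given $n_\tau=n$. Both rates are at most $2a$, so $|\mathsf f_t|\le2a$. Put $z:=2a(T-\tau)$ and $\varsigma:=a/z^2$, so that $z\to\infty$ and $\varsigma\sim a^{7/2}/4$. We claim that, for $Q$ large enough,
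\begin{equation}\label{meander}
\mathsf f_t(n)-\mathsf f_t(0)=\varsigma\Big(\frac{n(n+2)}3+o(1)\Big),\qquad n\le5,\quad t\in[T-L,T].
\end{equation}
Let $Mf(n):=a(f(n-1)+f(n+1))$, with $f$ extended by zero, and let $\psi_t:=e^{(T-t)M}1$ and $\Delta_t(n):=\psi_t(n+1)-\psi_t(n-1)$. As in \eqref{gibbs},
\[
\mathsf f_t(n)=-a\,\big(e^{(t-\tau)M}\Delta_t\big)(n)\big/\psi_\tau(n).
\]
For fixed $a$, expanding the exponentials shows that this converges as $Q\to\infty$, uniformly in $t$, to the same expression on the half-line $n\ge0$. It is therefore enough to prove \eqref{meander} on the half-line.

There, $\sin((n+1)\xi)$ is an eigenfunction of $M$ with eigenvalue $2a\cos\xi$, and
\[
1=\frac1\pi\int_0^\pi\sin\big((n+1)\xi\big)\cot\frac\xi2\,\d\xi,\qquad\Delta_t(n)=\frac2\pi\int_0^\pi\sin\big((n+1)\xi\big)\hat\Delta_t(\xi)\,\d\xi,
\]
with $\hat\Delta_t(\xi):=\sum_n\Delta_t(n)\sin((n+1)\xi)$. Let $\langle\cdot\rangle$ be the mean under the density proportional to $e^{z\cos\xi}(1+\cos\xi)$ on $(0,\pi)$. Then $\mathsf f_t(n)=-a\langle\mathsf X_n\mathsf Y\rangle/\langle\mathsf X_n\rangle$, where
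\[
\mathsf X_n:=\frac{\sin((n+1)\xi)}{(n+1)\sin\xi}=1-\frac{n(n+2)}6\xi^2+O(\xi^4),\qquad\mathsf Y:=2\tan(\xi/2)\,\hat\Delta_t(\xi)\,e^{-2a(T-t)\cos\xi}.
\]
Since $M^j1(n)=(2a)^j$ for $j\le n$, we have $|\psi_t(n)-e^{2a(T-t)}|\le C(2aL)^{n+1}$. Hence $\Delta_t(0)=1+o(1)$, and $|\Delta_t(n)|\le C(2aL)^n$ for $n\ge1$. It follows that $|\hat\Delta_t(\xi)|\le C\sin\xi$, and that $\mathsf Y=c_t\xi^2+O(\xi^4)$ on $(0,\pi)$ with $c_t=1+o(1)$.

By Laplace's method, $\sqrt z\,\xi$ converges with all its moments to the absolute value of a standard Gaussian variable. So $\xi^2$ has variance $(2+o(1))/z^2$, and
\[
\mathsf f_t(n)-\mathsf f_t(0)=-a\,\frac{\langle\mathsf X_n\mathsf Y\rangle-\langle\mathsf X_n\rangle\langle\mathsf Y\rangle}{\langle\mathsf X_n\rangle}=\frac a{z^2}\Big(\frac{n(n+2)}3+o(1)\Big).
\]

\medskip
\textit{Step 7: the price at the end of the period}\medskip

Let $\rho:=1+a^2/8$, and define
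\[
\omega(t):=\lambda e^{\rho(T-t)}=T^{-1}\exp\big(a^{-1/4}/8-\rho t\big),\qquad\|f\|_*:=\sup_{L\le t\le T}|f(t)|/\omega(t).
\]
Both $1/\omega(L)$ and $\omega(\tau/2)$ are negligible, and $\eta\le\|y\|_*\,\omega$ on $[L,T]$. By \eqref{crude}, $\|R_2\|_*$ is negligible, $\|R_1\|_*\le CT^2$, and $R_1/\omega$ is negligible on $[L,T-L]$.

Apply \eqref{flow} and \eqref{forget} to $y$ and to $-y$, with $t_0=L$. On $[L,T]$ we have $d\le CaL$ and $\int_L^te^{-\rho_b(t-s)}\omega(s)\d s\le\omega(t)/(\rho_b-\rho)$. For $b=1$, the factor $1/(\rho_1-\rho)=8/a^2$ is compensated by the weight $a^2$. We obtain
\begin{equation}\label{R0}
\|R_0\|_*\le C/\omega(L)+CaL\|y\|_*.
\end{equation}
By \eqref{decomp},
\begin{equation}\label{late}
\dot y=-\mathcal A(t)y+R_0+R_1+R_2+O(\lambda^2),\qquad\mathcal A(t)=\big(1+O(a)\big)(2+\varepsilon we^{-5t})\frac{\sinh y}y\ \ge\ \frac32.
\end{equation}
We integrate from $L$ and use \eqref{R0}. Since $aL\to0$, this gives
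\begin{equation}\label{boot}
\|y\|_*\le C\|R_1\|_*+\text{negligible}.
\end{equation}
In particular $\|y\|_*\le CT^2$, and so \emph{$\eta(\tau/2)$ is negligible.}

We now compute $R_1(t)$ for $t\in[T-L,T]$. Condition on a signal path with exactly one jump on $[0,t]$, at time $r$. The signal is non-negative, so $\alpha\le Ca$, $\beta\le Cn$, and $n_s$ has second moment at most $CT^2$. By \eqref{stab}, the rates associated with $y$, $-y$, $0$ and $u^\circ$ differ on $[\tau,T]$ by a negligible relative error. Suppose that two of these chains have negligibly close laws at some time in $[\tau,2\tau]$. They can then be coupled so that they agree from that time until $t$, outside an event of negligible probability. By the Cauchy--Schwarz inequality, their demands at time $t$ differ by a negligible amount. There are three cases.
\begin{itemize}
\item If $r>\tau$, apply \eqref{forget} on $[\tau/2,\tau]$ and then \eqref{flow}. The laws $p^{\pm y}_\tau$ are negligibly close to $p^0_\tau$, so $\mathsf F^y(t)-\mathsf F^{-y}(t)$ is negligible.
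\item If $r\le\tau$ and the new signal is positive, \eqref{forget} on $[\tau,2\tau]$ leads to the same conclusion.
\item Otherwise the signal jumps from $1$ to $0$ at $r\le\tau$. These paths have probability $\lambda e^{-2\lambda t}\d r$, and $\mathsf F^{\pm y}(t)=\sum_np^{\pm y}_\tau(n)\mathsf f_t(n)$ up to a negligible error.
\end{itemize}
The first two cases have probability at most $2\lambda T$, so they contribute $\lambda$ times a negligible quantity to $R_1(t)$. In the third, sales occur at rate $O(a)$, and so do purchases after $r$. With \eqref{notrade}, this gives
\[
p^{\pm y}_\tau(1)=\bar f_1^{\pm y}(r)+O(a\tau),\qquad\sum_{n>j}p^{\pm y}_\tau(n)\le(Ca\tau)^j\quad(j\ge1).
\]
Use \eqref{meander} for $n\le5$, and $|\mathsf f_t|\le2a$ for $n>5$. Since $a(a\tau)^5=O(\varsigma a\tau)$, we get
\[
\mathsf F^{\pm y}(t)=\mathsf f_t(0)+\varsigma\Big(\big(1+o(1)\big)\bar f^{\pm y}_1(r)+O(a\tau)\Big).
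\]
Now subtract, integrate over $r\in[0,\tau]$, and multiply by the weight $a^2$. As $a\tau^2\to0$ and $\int_0^\infty(\bar f^y_1-\bar f^{-y}_1)\d r=I(y)$, we obtain
\[
R_1(t)=a^2\varsigma\lambda\big(I(y)+o(1)\big),\qquad t\in[T-L,T].
\]
Hence $\|R_1\|_*\le Ca^2\varsigma$. By \eqref{boot} and \eqref{R0}, $\|R_0\|_*=o(a^2\varsigma)$. Integrate \eqref{late} once more from $L$ to $T$, recalling that $\omega(T)=\lambda$. Every term contributes $o(a^2\varsigma\lambda)$, except $R_1$ on $[T-L,T]$. On that interval $\mathcal A=2+O(a)$. Therefore
\[
\Theta(1)=y(T)=\tfrac12a^2\varsigma\lambda\big(I(y)+o(1)\big),
\]
which is negative for small $a$, by \eqref{negI}.

\medskip
\textit{Step 8: conclusion}\medskip

Fix such an $a$ and the corresponding $Q$. By Step 5 of Appendix \ref{appA}, we still have $\Theta(1)<0$ for some small $g>0$. Since $\Theta(h)\to\infty$ as $h\to\infty$, there is a zero $h_\star>1$. By symmetry $\Theta$ is odd, so $-h_\star$, $0$ and $h_\star$ are zeros, and the path associated with $0$ vanishes.

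It remains to reach the prescribed intensity $\bar\lambda^\pm$. For $c>0$, the functions $V(ct)/c$ and $y(ct)/c$ solve \eqref{eqV} and $\dot y=\kappa F[y]$ when $(\theta,a,T,\lambda,\kappa)$ is replaced by $(\theta/c,ca,T/c,c\lambda,\kappa/c)$, with $g$, $Q$, $B$ and $P_0$ unchanged. Take $c:=\bar\lambda^\pm/\lambda$, and recover $k^m$, $A^m$ and $\gamma$ from the new values of $\theta$, $a$ and $g$. The product $\lambda T$ is unchanged, and it tends to $0$ with the original $a$. Theorem \ref{th:struct}$(ii)$ and $(iii)$ now give the three equilibria for every $\delta_\infty\ge\delta_\star$. \qed

\end{document}
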